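# NONPARAMETRIC MINIMAX RATES FOR INTERACTING SQUARE-ROOT PARTICLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ particles with the linear mean-field drift $\alpha(t)x-\beta(t)\int(x-y)\mu(dy)$, observed continuously on a fixed interval $[0,T]$. For a constant diffusion coefficient, Comte and Genon-Catalot obtained the squared $\mathbb L^2$-rate $N^{-2s/(2s+1)}$ at smoothness $s$, and this rate is optimal. We determine how much it improves when the diffusion coefficient is $\sqrt{2x}$. Assume that the initial law is compactly supported, $\alpha$ is bounded, $\beta$ is positive and $s$-Hölder, and $\beta(t)\mathbb EX_1(t)\le\theta$. The minimax risk for $\beta$ on $[t_0,T]$, with $t_0>0$, has exact order $N^{-2s/(2s+1)}$ if $\theta>1$ and $N^{-2s/\theta}$ if $\theta<1$. If $\theta=1$, its order is $N^{-2s/(s+1)}$ for $s\le1$ and $N^{-3s/(2s+1)}$ for $s>1$. One estimator attains these rates, without logarithmic loss, for every $\theta$ and every $s$ below a given bound. We also find the minimax rates for independent copies of the McKean-Vlasov limit. For $\theta=1$ and $s>1$, the particle system is polynomially worse than the independent sample when $\alpha$ is known to vanish, and polynomially better when $\alpha$ is unknown.

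**Keywords and phrases:** Interacting particle systems, square-root diffusion, Feller condition, minimax lower bounds, adaptive estimation.

## 1. Introduction

Inference for mean-field particle systems over a fixed time interval goes back to Kasonga (1990), who studied maximum likelihood estimation of drift parameters. Nonparametric results are more recent: see Della Maestra and Hoffmann (2022a) and Belomestny *et al.* (2021) for the drift, and Amorino, Pina and Podolskij (2026) for the diffusion coefficient. A guiding principle is that $N$ particles are as informative as $N$ independent copies of their McKean-Vlasov limit. For regular parametric drifts and uniformly elliptic noise, Della Maestra and Hoffmann (2022b) prove that the two experiments have the same asymptotic Fisher information.

Comte and Genon-Catalot (2022) consider the system
$$dX_i(t)=\{\alpha(t)X_i(t)-\beta(t)[X_i(t)-X(t)]\}dt+\sigma(X_i(t))dW_i(t),\qquad X(t)=\frac1N\sum_{i=1}^NX_i(t),\tag{1}$$
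with $\sigma\equiv1$ and independent Brownian motions $W_i$. They build adaptive projection estimators of $\alpha$ and $\gamma=\alpha-\beta$, and obtain the rate $N^{-2s/(2s+1)}$ on periodic Sobolev balls. In their concluding remarks, they suggest extending the study to a known nonconstant $\sigma$.

We ask how far this rate can be improved. If $\sigma$ is Lipschitz and bounded away from zero, a routine argument shows that it cannot (Proposition 3). Our subject is the example
$$\sigma(x)=\sqrt{2x},$$
for which (1) is a time-dependent version of the mean-field interbank lending model of Fouque and Ichiba (2013). Any other multiple of $\sqrt x$ reduces to this one by scaling. Let $x(t)=\mathbb EX_1(t)$. We compare (1) with the independent copies
$$dX_i(t)=\{\alpha(t)X_i(t)-\beta(t)[X_i(t)-x(t)]\}dt+\sqrt{2X_i(t)}\,dW_i(t),\qquad i=1,\dots,N.\tag{2}$$

The behaviour near zero is governed by $\beta(t)x(t)$, and Feller's critical value is $1$. Suppose that the initial law is fixed and compactly supported, $\alpha$ is bounded, $\beta$ is $s$-Hölder and $0<\beta x\le\theta$. We prove that the minimax squared $\mathbb L^2([t_0,T])$-risk for $\beta$, with $t_0>0$, has the following exact orders (Theorems 1, 2 and 3).

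| | Model (1), $\alpha\equiv0$ or $\alpha$ unknown | Model (2), $\alpha\equiv0$ | Model (2), $\alpha$ unknown |
|---|---|---|---|
| $\theta>1$ | $N^{-2s/(2s+1)}$ | $N^{-2s/(2s+1)}$ | $N^{-2s/(2s+1)}$ |
| $\theta=1,\ s\le1$ | $N^{-2s/(s+1)}$ | $N^{-2s/(s+1)}$ | $N^{-2s/(s+1)}$ |
| $\theta=1,\ s>1$ | $N^{-3s/(2s+1)}$ | $N^{-2s/(s+1)}$ | $N^{-1}$ |
| $\theta<1$ | $N^{-2s/\theta}$ | $N^{-2s/\theta}$ | $N^{-2s/\theta}\vee N^{-1}$ |

Thus the risk for $\beta$ can decay like an arbitrarily large power of $N$, while the risks for $\alpha$ and $\gamma$ remain at least of order $N^{-2s/(2s+1)}$. The third row shows that the guiding principle above fails in both directions.

The rates can be understood informally as follows. For $\theta<1$, an interval of length $h$ contains a zero of some particle once $Nh^\theta$ is large, and such a zero reveals the current value of $\beta$. For $\theta=1$, the empirical mean moves $\beta X$ away from the critical value by about $N^{-1/2}$. When it moves upwards, the information per unit of time is of order $N^{3/2}$, which gives the exponent $3s/(2s+1)$. Finally, the particles near zero measure $\beta X$ in (1) and $\beta x$ in (2), and of the two factors $X$ and $x$ only the first is observed.

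The closest earlier results concern a single diffusion with constant coefficients. Overbeck (1998) and Ben Alaya and Kebaier (2012) show how long-time likelihood inference for a square-root diffusion changes at the Feller boundary. The singularity of path laws after a visit to zero is classical; see Jenkins (2024) for its statistical consequences in the Wright-Fisher model. Mohammadi *et al.* (2021) estimate time-dependent coefficients from moments of sparsely sampled independent paths, including square-root diffusions. Amorino, Małecki and Shevchenko (2026) estimate a scalar parameter of Wishart particles at rate $N$, the gain coming from a noise variance of order $1/N$. To our knowledge, the rates above for $\theta\le1$ and the separation between (1) and (2) are new.

Our estimator combines known devices. Stopping at a prescribed amount of information is due to Novikov (1972), and was used nonparametrically by Galtchouk and Pergamenshchikov (2001). The selection rule is that of Lepski (1991). Error bounds with random rates appear in Delattre and Gaïffas (2011). The case $\theta<1$ resembles noiseless regression with random design, studied by Kohler and Krzyżak (2013).

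Section 2 gives the assumptions and measures the information in a short time interval. Section 3 states the lower bounds, and Section 4 constructs the adaptive estimator. Model (2) is the subject of Section 5. Section 6 discusses the scope of the results, and all proofs are in Section 7.

## 2. Assumptions and preliminary properties

Fix $0<t_0<T$ and $K>0$. Set $D=T-t_0$ and $\|g\|^2=\int_{t_0}^Tg^2(t)dt$. For $s,L>0$ and $\ell=\lceil s\rceil-1$, let $\Sigma(s,L)$ be the set of $\ell$ times differentiable functions on $[0,T]$ with $|g^{(\ell)}(t)-g^{(\ell)}(u)|\le L|t-u|^{s-\ell}$. Except in Proposition 3(i), we take $\sigma(x)=\sqrt{2x}$ and assume the following.

**[H1]** The $X_i(0)$ are i.i.d. and independent of the $W_i$. Their law is fixed, has compact support in $[0,\infty)$, and has mean $\mu_0>0$.

**[H2]** The function $\alpha$ is continuous with $|\alpha|\le K$, and $\beta\in\Sigma(s,L)$. With $x(t)=\mu_0\exp\int_0^t\alpha(u)du$, we have $0<\beta(t)x(t)\le\theta$ on $[0,T]$.

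Let $\Theta=\Theta(s,L,\theta)$ be the set of pairs $(\alpha,\beta)$ satisfying [H2], and let $\Theta_0$ be its subset where $\alpha\equiv0$. Define
$$\varepsilon_N^2=\begin{cases}N^{-2s/(2s+1)}&\text{if }\theta>1,\\ N^{-2s/(s+1)}&\text{if }\theta=1,\ s\le1,\\ N^{-3s/(2s+1)}&\text{if }\theta=1,\ s>1,\\ N^{-2s/\theta}&\text{if }\theta<1,\end{cases}\qquad h_N=\varepsilon_N^{1/s}.\tag{3}$$

All bounds are for $N$ large enough and are uniform over $\Theta$. The positive constants $c,C,C_r$ may depend on $s,L,\theta,K,t_0,T$, the initial law and the integer $k$ of Section 4. An event is *negligible* if its probability is at most $C_rN^{-r}$ for every $r$.

In both models, $X$ denotes the empirical mean. Both can be written as
$$dX_i=(\gamma X_i+\beta X^\circ)dt+\sqrt{2X_i}\,dW_i,\qquad X^\circ=X\text{ in (1)},\quad X^\circ=x\text{ in (2)}.\tag{4}$$
The drift is Lipschitz and points inwards at the boundary of $[0,\infty)^N$. The noise is diagonal and $1/2$-Hölder. Hence (4) has a nonnegative strong solution, and pathwise uniqueness holds, also up to a stopping time (Yamada and Watanabe, 1971).

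### 2.1. Arithmetic, geometric and harmonic means.

Besides $X$, we use two observable processes:
$$G(t)=\sum_{i=1}^N\log\frac{X_i(t)}{X(t)},\qquad Q(t)=\sum_{i=1}^N\Big(\frac1{X_i(t)}-\frac1{X(t)}\Big)=\sum_{i=1}^N\frac{(X(t)-X_i(t))^2}{X^2(t)X_i(t)}.$$
We set $Q(t)=+\infty$ when a particle is at zero. Let
$$U_N=\sqrt N\sup_{t\le T}\Big|\frac{X(t)}{x(t)}-1\Big|,\qquad\Omega_N=\{U_N\le N^{1/4}\}.$$
On $\Omega_N$ we have $x/2\le X\le3x/2$.

**Proposition 1.** *In both models, $\mathbb EU_N^r\le C_r$ for every $r\ge1$, so $\Omega_N^c$ is negligible. As long as all particles are positive,*
$$dG=\Big[(\beta X^\circ-1)Q-\frac{N-1}X\Big]dt+dM,\qquad dM=\sum_{i=1}^N\Big(\frac1{X_i}-\frac1X\Big)\sqrt{2X_i}\,dW_i,\tag{5}$$
*and $d\langle M\rangle=2Q\,dt$.*

In model (1), the function $\alpha$ does not appear in (5).

### 2.2. Information in a short interval.

For a deterministic positive step function $\vartheta$, called the *index*, define the i.i.d. processes
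$$dY_i=(\gamma Y_i+\vartheta)dt+\sqrt{2Y_i}\,dW_i,\qquad Y_i(0)=X_i(0).$$

**Lemma 1.** *Almost surely on the event $\{\beta X^\circ\le\vartheta\text{ on }[0,T]\}$, we have $X_i\le Y_i$ on $[0,T]$ for all $i$. The same holds with both inequalities reversed.*

**Lemma 2.** *Let $u\in[t_0,T]$. Suppose that the index equals $\vartheta_0$ before $u$ and $\vartheta_1$ afterwards, where $\vartheta_0,\vartheta_1$ lie in a fixed compact subset of $(0,\infty)$.*

(i) *For $0<y\le1$, we have $cy^{\vartheta_0}\le\mathbb P(Y_1(u)\le y)\le Cy^{\vartheta_0}$.*

(ii) *Let $B=[u,u+h]\subset[t_0,T]$ and $0<\epsilon\le1$. Define $a,b>0$ by $ab=\epsilon^2$ and $b-a=\vartheta_1-1$. Then $\pi=1-\mathbb E\exp(-\epsilon^2\int_Bdt/Y_1)$ satisfies*
$$cah^{\vartheta_0}\le\pi\le Cah^{\vartheta_0}+2b\int_0^1\min\{1,Ca(h/z)^{\vartheta_0}\}dz.\tag{6}$$
*Moreover, $S=\epsilon^2\sum_i\int_Bdt/Y_i$ satisfies*
$$\mathbb P(S<1)\le e^{1-N\pi},\qquad\mathbb P(S\ge1/2)\le3N\pi.\tag{7}$$

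Let $H>0$. We call $B=[u,v]$ *$H$-full* if there is $\tau\in B$ such that all particles are positive on $[u,\tau]$ and $\int_u^\tau Q\,dt=H$. An $H$-full interval is $H'$-full for every $H'\le H$.

**Proposition 2.** *In model (1), for every $r\ge1$ and every closed interval $B\subset[t_0,T]$ of length $|B|>0$,*
$$\mathbb P\big(\Omega_N\cap\{B\text{ is not }2\varepsilon_N^{-2}\text{-full}\}\big)\le C_r\,(h_N/|B|)^r.$$

## 3. Lower bounds

Infima below are over all estimators based on $(X_i(t),\ t\le T,\ i\le N)$. We begin with a benchmark. For $\beta_0>0$, let $\mathcal U$ be the set of $(\alpha,\beta)\in\Sigma(s,L)^2$ with $-K\le\alpha\le0$ and $0<\beta\le\beta_0$. Under [H1], $\mathcal U\subset\Theta$ when $\beta_0=\theta/\mu_0$.

**Proposition 3.** *In model (1), the bound $\inf_{\widehat f}\sup_{\mathcal U}\mathbb E\|\widehat f-f\|^2\ge cN^{-2s/(2s+1)}$ holds in each of the following cases.*

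(i) *The function $\sigma$ is Lipschitz with $\inf\sigma>0$, the i.i.d. initial values have finite variance, and $f$ is $\alpha$, $\beta$ or $\gamma$.*

(ii) *$\sigma(x)=\sqrt{2x}$, [H1] holds, and $f$ is $\alpha$ or $\gamma$.*

*Here $c$ also depends on $\sigma$ and $\beta_0$.*

For integer $s$, the perturbations used in the proof lie in a periodic Sobolev ball. So the rate in Corollary 1 of Comte and Genon-Catalot (2022) is optimal in their model. The case left out of Proposition 3 is that of $\beta$ with square-root noise.

**Theorem 1.** *Assume* [H1] *and let $s,L,\theta>0$. In model (1) with $\sigma(x)=\sqrt{2x}$,*
$$\inf_{\widehat\beta}\sup_{\Theta_0}\mathbb E\|\widehat\beta-\beta\|^2\ge c\,\varepsilon_N^2.$$

## 4. Adaptive estimator

Fix an integer $k\ge1$. The estimator depends only on $k,t_0,T$ and the data. Set
$$q=2k+2,\qquad\Lambda=(2k)^k,\qquad\kappa=2\Lambda\sqrt{kD},\qquad w(H)=\Big(\sqrt H\min_{[t_0,T]}X\Big)^{-1}.$$

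### 4.1. Local estimators.

Let $B=[u,v]$ be $H$-full, and let $\tau$ be the first time at which $\int_u^\tau Q\,dt=H$. In view of (5), define
$$\widehat b_{B,H}=\frac{G(\tau)-G(u)+H+(N-1)\int_u^\tau dt/X}{\int_u^\tau XQ\,dt},\qquad\nu_{B,H}(dt)=\frac{X(t)Q(t)\mathbf 1_{[u,\tau]}(t)\,dt}{\int_u^\tau XQ\,dt}.\tag{8}$$
The statistic $\widehat b_{B,H}$ estimates the mean of $\beta$ under the observable probability measure $\nu_{B,H}$.

Let $\mathcal D_j$ be the dyadic partition of $[t_0,T]$ into $2^j$ intervals of length $d_j=D2^{-j}$. Cut $I\in\mathcal D_j$ into $2k$ equal closed pieces, and call the $k$ odd-numbered pieces its *blocks*. We call $I$ *$H$-good* if all its blocks are $H$-full. In that case, let $P_{I,H}$ be the polynomial of degree less than $k$ such that
$$\int P_{I,H}\,d\nu_{B,H}=\widehat b_{B,H}\quad\text{for every block }B\text{ of }I.$$
Its existence and uniqueness follow from (13) below.

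### 4.2. Error at a fixed information level.

Let $p_j(H)$ be the proportion of intervals of $\mathcal D_j$ that are not $H$-good. A pair $(j,H)$ is *admissible* if $H\in\{1,2,4,\dots,2^N\}$, $N^{1/q}\le2^j\le2^N$, and
$$p_{j-l}(H)\le2^{-q(l+1)}\qquad\text{for }l=0,\dots,j.\tag{9}$$
Condition (9) forces $p_0(H)=0$. We may therefore define $\widehat\beta_{j,H}(t)=P_{I,H}(t)$, where $I$ is the smallest $H$-good interval of $\mathcal D_0\cup\dots\cup\mathcal D_j$ that contains $t$.

Put $\Delta_N=\sup_{[t_0,T]}\beta|X^\circ/X-1|$. This quantity is zero in model (1).

**Proposition 4.** *Assume* [H1]-[H2] *with $s\le k$. In both models, outside a negligible event, every admissible pair satisfies*
$$\|\widehat\beta_{j,H}-\beta\|\le\kappa\big(Ld_j^s+\Delta_N+w(H)\big).$$

### 4.3. Choice of the level and rates of convergence.

Let $\widehat{\mathcal M}$ be the set of $H$ that belong to an admissible pair. For $H\in\widehat{\mathcal M}$, let $j(H)$ be the largest $j$ such that $(j,H)$ is admissible, and write $\widehat\beta_H=\widehat\beta_{j(H),H}$. Select
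$$\widehat H=\max\big\{H\in\widehat{\mathcal M}:\ \|\widehat\beta_H-\widehat\beta_{H'}\|\le4\kappa w(H')\text{ for all }H'\in\widehat{\mathcal M},\ H'\le H\big\}.$$
The final estimator is $\widetilde\beta=(\widehat\beta_{\widehat H}\vee0)\wedge N$. We set $\widetilde\beta=0$ if $\widehat{\mathcal M}$ is empty or $X$ vanishes somewhere on $[t_0,T]$.

**Theorem 2.** *Assume* [H1]-[H2] *with $0<s\le k$ and $L,\theta>0$.*

(i) *In both models, outside a negligible event, every admissible pair satisfies*
$$\|\widetilde\beta-\beta\|\le9\kappa\max\{Ld_j^s+\Delta_N,\ w(H)\}.$$

(ii) *In model (1), $\sup_\Theta\mathbb E\|\widetilde\beta-\beta\|^2\le C\varepsilon_N^2$.*

Together with Theorem 1, this shows that $\varepsilon_N^2$ is the minimax rate in model (1), on both $\Theta_0$ and $\Theta$.

## 5. Estimation from independent copies

Set $\bar\varepsilon_N^2=N^{-2s/(s+1)}$ if $\theta=1$, and $\bar\varepsilon_N=\varepsilon_N$ otherwise.

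**Theorem 3.** *Assume* [H1] *and let $s,L,\theta>0$. In model (2),*
$$\inf_{\widehat\beta}\sup_{\Theta_0}\mathbb E\|\widehat\beta-\beta\|^2\asymp\bar\varepsilon_N^2,\qquad\inf_{\widehat\beta}\sup_{\Theta}\mathbb E\|\widehat\beta-\beta\|^2\asymp\bar\varepsilon_N^2\vee\frac1N.$$
*If $s\le k$, the second rate is attained by $\widetilde\beta$.*

For $s>1$ we have $1<3s/(2s+1)<2s/(s+1)$. Hence, at $\theta=1$, the rate of the particle system lies strictly between the two rates of Theorem 3.

## 6. Concluding remarks

With constant noise, $(\alpha,\gamma)$ is the natural parametrization of (1). With square-root noise, $\beta$ should be estimated directly. By Proposition 3(ii), adding separate error bounds for $\alpha$ and $\gamma$ cannot give the rates (3) when $\theta\le1$.

Our results have three restrictions. The risk excludes a neighbourhood of time zero, because particles need time to approach the boundary. The constants are not uniform as $\theta\to1$. Finally, the estimator uses continuous observation. The lower bounds remain valid for discrete data, but we have not determined the sampling frequency needed to attain them.

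## 7. Proofs

We use the following fact twice. Let $dZ=(\gamma Z+\vartheta_t)dt+\sqrt{2Z}\,dW$, with $\vartheta_t$ adapted and pathwise bounded. Suppose that $Z(u)>0$, and let $\zeta$ be the first zero of $Z$ after $u$. On $[u,\zeta)$,
$$d\log Z=\Big(\gamma+\frac{\vartheta_t-1}Z\Big)dt+\sqrt{2/Z}\,dW.\tag{10}$$
If zero is reached, then almost surely
$$\int_u^\zeta dt/Z=\infty.\tag{11}$$
Indeed, otherwise both integrals on the right of (10) would converge at $\zeta$, and $\log Z$ would have a finite limit.

### 7.1. Proof of Proposition 1.

Let $\eta_N=\sqrt N(X-x)$. Averaging (4) gives $d\eta_N=f\eta_N\,dt+dM'$, with $f=\alpha$ in (1) and $f=\gamma$ in (2). The function $f$ is uniformly bounded, and the local martingale $M'$ satisfies
$$d\langle M'\rangle=2X\,dt\le2(x+|\eta_N|)dt.$$
The variable $\eta_N(0)$ is a normalized sum of bounded centred i.i.d. variables, so its moments are bounded. The Burkholder-Davis-Gundy and Gronwall inequalities give $\mathbb E\sup_t|\eta_N|^r\le C_r$. As $x\ge\mu_0e^{-KT}$, the first claim follows.

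Next, Itô's formula gives
$$d\log X=\Big(\gamma+\frac{\beta X^\circ}X-\frac1{NX}\Big)dt+\frac1{NX}\sum_i\sqrt{2X_i}\,dW_i.$$
Sum (10) over the particles and subtract $N\,d\log X$ to get (5). The bracket follows from $\sum_iX_i(1/X_i-1/X)^2=Q$. □

### 7.2. Proof of Lemma 1.

Let $A(t)=\int_0^t\gamma$. Since $(\sqrt y-\sqrt z)^2\le|y-z|$, the local time of $X_i-Y_i$ at zero vanishes (Revuz and Yor, 1999, Chapter IX, §3). By Tanaka's formula, $e^{-A}(X_i-Y_i)^+$ is a local martingale plus
$$\int_0^te^{-A}\mathbf 1_{\{X_i>Y_i\}}(\beta X^\circ-\vartheta)\,du.$$
Stop it at $\inf\{t:\int_0^t(\beta X^\circ-\vartheta)^+du>0\}$. The stopped process is a nonnegative local supermartingale started at zero, so it vanishes. The reverse inequality is symmetric. □

### 7.3. Proof of Lemma 2.

Let $\phi(t)=\int_0^te^{-A}$. A deterministic time change gives $Y_1(t)=e^{A(t)}R(\phi(t))$, where $dR=\vartheta\,dt+\sqrt{2R}\,dW$ and the index now changes at $\phi(u)$. Moreover,
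$$\int_Bdt/Y_1=\int_{\phi(B)}dt/R,\qquad c\le\phi'\le C.$$
For a constant index, $2R$ is a squared Bessel process of dimension $2\vartheta$. It does not reach zero if $\vartheta\ge1$, and (Revuz and Yor, 1999, Chapter XI)
$$\mathbb E^\vartheta_ye^{-\lambda R(t)}=(1+\lambda t)^{-\vartheta}\exp\Big(-\frac{\lambda y}{1+\lambda t}\Big).\tag{12}$$

(i) Let $\mathsf g_a$ denote a gamma variable of shape $a$ and scale $1$. By (12), $R(t)/t$ is a gamma variable whose shape is $\vartheta$ plus a Poisson variable of mean $y/t$. Hence
$$e^{-y/t}\,\mathbb P(t\mathsf g_\vartheta\le z)\le\mathbb P^\vartheta_y(R(t)\le z)\le\mathbb P(t\mathsf g_\vartheta\le z).$$
Take $t=\phi(u)\in[c,C]$ and use that the initial value is bounded.

(ii) We first show that, for $y>0$,
$$\mathbb E_y^{\vartheta_1}\exp\Big(-\epsilon^2\int_0^t\frac{dv}{R(v)}\Big)=\mathbb E\big(1-t\mathsf g_a/y\big)_+^b.$$
This is a form of known identities of Yor (1980, 1992). By (10) and the definition of $a$ and $b$, the process $(R/y)^a\exp(-\epsilon^2\int dv/R)$ is the stochastic exponential of $a\int\sqrt{2/R}\,dW$ until $R$ reaches zero. Girsanov's theorem changes the index to $\vartheta_1+2a=1+a+b>1$. Apply it up to the exit time from $(1/n,n)$, let $n\to\infty$ and use (11). The left-hand side becomes
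$$\mathbb E_y^{1+a+b}\Big(\frac y{R(t)}\Big)^a=\frac{y^a}{\Gamma(a)}\int_0^\infty\lambda^{a-1}(1+\lambda t)^{-1-a-b}e^{-\lambda y/(1+\lambda t)}d\lambda.$$
The substitution $g=\lambda y/(1+\lambda t)$ proves the identity.

By the Markov property, $\pi=\mathbb E[1-(1-V)_+^b]$, where $V=|\phi(B)|\,\mathsf g_a/R(\phi(u))$ and $\mathsf g_a$ is independent of $R$. Since $a\le\epsilon+(1-\vartheta_1)_+\le2$, we have
$$\mathbb P(\mathsf g_a\ge1)\ge ca,\qquad\mathbb E\mathsf g_a^{\vartheta_0}=\frac{a\,\Gamma(a+\vartheta_0)}{\Gamma(a+1)}\le Ca.$$
Part (i) now gives $\pi\ge\mathbb P(V\ge1)\ge cah^{\vartheta_0}$, and $\mathbb P(V>z)\le Ca(h/z)^{\vartheta_0}$ for all $z>0$. The upper bound in (6) follows from
$$1-(1-V)_+^b\le\mathbf 1_{\{V>1/2\}}+2b(V\wedge1).$$
Finally, $\mathbb Ee^{-S}=(1-\pi)^N$. Markov's inequality for $e^{-S}$ and for $1-e^{-S}$ gives (7). □

### 7.4. Proof of Proposition 2.

Write $B=[u,v]$ and $|B|=\lambda h_N$. We may assume $\lambda\ge1$.

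On $\Omega_N$, we have $\beta X^\circ\ge\min(\beta x)/2>0$. By Lemmas 1 and 2(i), all particles are then almost surely positive at time $u$. If one of them reaches zero in $B$, then (11) shows that $\int_u^tQ$ increases continuously to infinity before the first such zero. In that case $B$ is $H$-full for every $H$. Otherwise $Q$ is continuous on $B$. It is therefore enough to bound the probability of
$$F=\Omega_N\cap\Big\{\int_BQ\,dt<2\varepsilon_N^{-2}\Big\}.$$
Let $C_0=2e^{KT}/\mu_0$, which bounds $1/X$ on $\Omega_N$, and define $\epsilon^{-2}=2\varepsilon_N^{-2}+C_0N|B|$. On $F$ we have $\epsilon^2\sum_i\int_Bdt/X_i<1$. If also $X_i\le Y_i$ for all $i$, then $S<1$.

• **Case $\theta<1$.** Take the constant index $\vartheta=\theta(1+N^{-1/4})$, so that $X_i\le Y_i$ on $\Omega_N$. Here $a\ge1-\vartheta\ge c$. Also $|B|^\vartheta\ge c|B|^\theta$, because $N^{-1/\theta}\le|B|\le T$. Thus (6) gives $N\pi\ge c\lambda^\theta$, and (7) gives $\mathbb P(F)\le e^{1-c\lambda^\theta}$.

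• **Case $\theta=1$.** Put $\rho_N=\varepsilon_N\vee N^{-1/2}$. Both critical lines of (3) amount to
$$Nh_N\varepsilon_N^2=\rho_N.$$
First let $\lambda\le1/\rho_N$. Then $N|B|\le\varepsilon_N^{-2}$, so $c\varepsilon_N\le\epsilon\le\varepsilon_N$. Take the constant index $\vartheta=1+\sqrt{\lambda/N}\le1+N^{-1/4}$. On $\{U_N\le\sqrt\lambda\}$ we have $X_i\le Y_i$. Furthermore,
$$b\le\epsilon+\sqrt{\lambda/N}\le2\sqrt\lambda\,\rho_N,\qquad a=\frac{\epsilon^2}b\ge\frac{c\,\varepsilon_N^2}{\sqrt\lambda\,\rho_N},\qquad|B|^\vartheta\ge c|B|.$$
Hence $N\pi\ge c\sqrt\lambda$. By (7) and Proposition 1,
$$\mathbb P(F)\le\mathbb P(U_N>\sqrt\lambda)+e^{1-c\sqrt\lambda}\le C_r\lambda^{-r}.$$
If $\lambda>1/\rho_N$, apply this bound to a subinterval of length $h_N/\rho_N$. As $\rho_N$ is a negative power of $N$, the event $F$ is negligible. This suffices because $\lambda\le CN$.

• **Case $\theta>1$.** Take $\vartheta=2\theta$ and $y_0=1\wedge(\mu_0e^{-KT}/4)$. On $\Omega_N$, the inequality $Y_i\le y_0$ implies $X_i\le y_0\le X/2$. The second expression for $Q$ then gives
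$$\int_BQ\,dt\ge\frac1{4y_0}\sum_i\int_B\mathbf 1_{\{Y_i\le y_0\}}dt.$$
The summands are i.i.d., lie in $[0,|B|]$, and have mean at least $c|B|$ by Lemma 2(i). By Hoeffding's inequality, the right-hand side is at least $cN|B|=c\lambda\varepsilon_N^{-2}$, except with probability $e^{-cN}$. This proves the claim when $\lambda$ exceeds a constant, since $\lambda\le CN$. For bounded $\lambda$ the claim is trivial. □

### 7.5. A testing lemma and proof of Proposition 3.

The laws that we compare need not be equivalent, so we use a stopped likelihood. Consider two parameter values in the same model, with drifts $f_i,f_i'$ and path laws $\mathbb P,\mathbb P'$. Set
$$\mathcal I_t=\sum_i\int_0^t\frac{(f_i'-f_i)^2}{\sigma^2(X_i)}\,du,$$
with $0/0=0$ and $y/0=\infty$ for $y>0$.

**Lemma 3.** *If $\mathbb P(\mathcal I_T<1)\ge p>0$, then every path event $E$ satisfies*
$$\mathbb P(E^c)+\mathbb P'(E)\ge\frac p2\exp\big(-\sqrt{2/p}-1/2\big).$$

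**Proof.** Let $\tau=\inf\{t:\mathcal I_t\ge1\}\wedge T$. By left continuity, $\mathcal I_\tau\le1$. Put
$$Z=\sum_i\int_0^\tau\frac{f_i'-f_i}{\sigma(X_i)}\,dW_i,\qquad\mathcal E=\exp(Z-\mathcal I_\tau/2).$$
Under the probability $\mathcal E\cdot\mathbb P$, Girsanov's theorem shows that the particles solve the primed equation up to $\tau$, with new Brownian motions and the same initial law. By pathwise uniqueness, they coincide up to $\tau$ with the strong solution of that equation. Therefore $\mathbb P'(E)\ge\mathbb E[\mathcal E\mathbf 1_E\mathbf 1_{\{\mathcal I_T<1\}}]$, and
$$\mathbb P(E^c)+\mathbb P'(E)\ge\mathbb E\big[(1\wedge\mathcal E)\mathbf 1_{\{\mathcal I_T<1\}}\big].$$
Since $\mathbb EZ^2\le1$, we have $\mathbb P(|Z|>\sqrt{2/p})\le p/2$. The result follows. □

Fix a nonzero smooth function $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)$. For $\varepsilon,\delta\in(0,1]$, set $m=\lceil\delta^{-1}\varepsilon^{-1/s}\rceil$ and $h=D/m$, so that $D\delta\varepsilon^{1/s}/2\le h\le D\delta\varepsilon^{1/s}$. For $\omega\in\{0,1\}^m$, define
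$$g_\omega(t)=c_1h^s\sum_{n=1}^m\omega_n\,\psi\Big(\frac{t-t_0}h-n+1\Big).$$
Choose $c_1>0$, independently of $\varepsilon$ and $\delta$, so that $g_\omega\in\Sigma(s,L)$ and $(1\vee|\mu_0|)g_\omega\le\varepsilon$. We use the two families
$$(\alpha,\beta)=(0,\beta_0-g_\omega)\qquad\text{and}\qquad(\alpha,\beta)=(-g_\omega,\beta_0).$$

Call $\omega,\omega'$ *neighbours* if they differ in one coordinate. The corresponding functions then differ only on one interval $B$ of length $h$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, if the sum of testing errors between any two neighbours is at least $p'$, then the minimax Hamming risk for $\omega$ is at least $mp'/2$. Rounding an estimator to the closer candidate on each interval shows that each wrong coordinate costs at least $c_1^2h^{2s+1}\int\psi^2/4$ in squared norm. With Lemma 3, we obtain:

**(A)** *If $\delta$ and $p$ are fixed and $\mathbb P(\mathcal I_T<1)\ge p$ for all neighbours, then the minimax risk for the perturbed coefficient, and for $\gamma$, is at least $c\varepsilon^2$.*

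**Proof of Proposition 3.** Take $\varepsilon=N^{-s/(2s+1)}$. Both families lie in $\mathcal U$. In case (i), linear growth and Gronwall's lemma give $\sup_t\mathbb EX_i^2(t)\le C$, uniformly in $N$. So $\mathbb E\mathcal I_T\le CN\varepsilon^2h\le C\delta$ for both families. In case (ii), the second family gives $\mathcal I_T\le\varepsilon^2\sum_i\int_BX_i\,dt/2$, and the same bound holds. For small $\delta$, Markov's inequality gives $\mathbb P(\mathcal I_T<1)\ge1/2$. Apply (A). □

### 7.6. Proof of Theorem 1.

Use the family $(0,\beta_0-g_\omega)$ with $\beta_0=\theta/\mu_0$ and $\varepsilon=\varepsilon_N$. It lies in $\Theta_0$, and $\beta\mu_0\ge\theta-\varepsilon_N$. Fix two neighbours and their interval $B=[u,u+h]$. On $\Omega_N$,
$$\sum_i\frac{(X^\circ-X_i)^2}{X_i}=(X^\circ)^2\sum_i\frac1{X_i}-N(2X^\circ-X)\le\frac94\mu_0^2\sum_i\frac1{X_i}.$$
Thus $\mathcal I_T\le\frac98\varepsilon_N^2\sum_i\int_Bdt/X_i$ on $\Omega_N$.

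We apply Lemma 2 with $\epsilon=\varepsilon_N$. In each case we find an event $\mathcal O_N\subset\Omega_N$ and an index $\vartheta$ such that
$$\mathbb P(\mathcal O_N)\ge2p,\qquad\beta X^\circ\ge\vartheta\text{ on }\mathcal O_N,\qquad N\pi\le C\delta^{\theta\wedge1}+o(1),$$
where $p>0$ and $C$ do not depend on $\delta$. On $\mathcal O_N$, Lemma 1 gives $\mathcal I_T\le\frac98S$. Then (7) yields $\mathbb P(\mathcal I_T<1)\ge2p-3N\pi\ge p$ for a small fixed $\delta$, and (A) concludes the proof.

• **Case $\theta>1$.** Take $\mathcal O_N=\Omega_N$ and $\vartheta_0=\vartheta_1=(1+\theta)/2$. Lemma 2(i) gives $\mathbb E[1/Y_1(t)]\le C$ on $[t_0,T]$. Hence $N\pi\le CN\varepsilon_N^2h\le C\delta$.

• **Case $\theta<1$.** Take $\mathcal O_N=\Omega_N$ and $\vartheta_0=\vartheta_1=\theta-\varepsilon_N-N^{-1/4}$. Here $a\le2$, $b\le1$ and $\int_0^1z^{-\vartheta_0}dz\le C$. Also $h^{\vartheta_0}\le2h^\theta$ for large $N$. So (6) gives $N\pi\le CNh^\theta\le C\delta^\theta$.

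• **Case $\theta=1$.** Take
$$\mathcal O_N=\Omega_N\cap\{X\ge\mu_0(1+2N^{-1/2})\text{ on }[t_0,T]\}.$$
Since $\alpha\equiv0$, the Dambis-Dubins-Schwarz theorem gives $\eta_N(t)=\eta_N(0)+W'(2\int_0^tX)$, where $W'$ is a Brownian motion independent of $\eta_N(0)$. Choose $c_2$ so that $\mathbb P(\eta_N(0)\ge-c_2)\ge1/2$ for all $N$. Then
$$\mathbb P(\mathcal O_N)\ge\tfrac12\,\mathbb P\big(W'\ge2\mu_0+c_2\text{ on }[\mu_0t_0,3\mu_0T]\big)-\mathbb P(\Omega_N^c),$$
which is bounded below by a positive constant.

On $\mathcal O_N$, the process $\beta X$ dominates the index with values
$$\vartheta_0=1-\varepsilon_N-N^{-1/4},\qquad\vartheta_1=1+N^{-1/2}-\varepsilon_N.$$
Recall that $\rho_N=\varepsilon_N\vee N^{-1/2}$ and
$$2b=\vartheta_1-1+\sqrt{(\vartheta_1-1)^2+4\varepsilon_N^2}.$$
Thus $b\ge\varepsilon_N/2$ and $b\ge N^{-1/2}-\varepsilon_N$, and consequently $\rho_N/3\le b\le2\rho_N$. It follows that
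$$Nah=\frac{N\varepsilon_N^2h}b\le\frac{3D\delta\,Nh_N\varepsilon_N^2}{\rho_N}=3D\delta.$$
For large $N$ we have $h^{\vartheta_0}\le2h$. Split the integral in (6) at $1/N$ and use $z^{-\vartheta_0}\le1/z$. We obtain
$$N\pi\le CNah\,(1+b\log N)+2b\le C\delta+o(1).\qquad\square$$

### 7.7. Proof of Proposition 4.

• **Interpolation.** Let $I$ be $H$-good, and let $P$ have degree less than $k$. By the mean value theorem, each block $B$ contains a point at which $P$ equals $\int P\,d\nu_{B,H}$. These $k$ points are at least $|I|/(2k)$ apart. Lagrange's formula gives
$$\sup_I|P|\le k(2k)^{k-1}\max_B\Big|\int P\,d\nu_{B,H}\Big|=\frac\Lambda2\max_B\Big|\int P\,d\nu_{B,H}\Big|.\tag{13}$$

• **Noise.** For any block $B=[u,v]$, let $\tau$ be the minimum of $v$, the first time from $u$ on at which a particle is at zero, and the first time $t$ at which $\int_u^tQ\ge H$. Define
$$\xi_{B,H}=(2H)^{-1/2}\int_u^\tau dM.$$
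Given the past at time $u$, this is a Brownian motion evaluated at a stopping time bounded by $1$. Its conditional even moments are therefore at most those of a standard normal variable. In particular, its conditional fourth moment is at most $3$.

Order the $k2^j$ blocks of $\mathcal D_j$ in time and centre each $\xi_{B,H}^4$ conditionally. Burkholder's inequality (Hall and Heyde, 1980) bounds the $2r$-th moment of the resulting martingale by $C_r2^{jr}$. Hence
$$\sum_B\xi_{B,H}^4\le4k2^j\tag{14}$$
except with probability $C_r2^{-jr}$. By a union bound, outside a negligible event, (14) holds for all $H\in\{1,2,4,\dots,2^N\}$ and all $j$ with $N^{1/(2q)}\le2^j\le2^N$. We work on the intersection of this event with $\Omega_N$.

• **Error on one interval.** If $B$ is $H$-full, then (5) and (8) give
$$\Big|\widehat b_{B,H}-\int\beta\,d\nu_{B,H}\Big|\le\Delta_N+\sqrt2\,w(H)|\xi_{B,H}|.$$
On $I$, the function $\beta$ is within $L|I|^s$ of a Taylor polynomial $P_0$ of degree less than $k$. Apply (13) to $P_{I,H}-P_0$. With $\xi_{I,H}$ the maximum of $|\xi_{B,H}|$ over the blocks of $I$, we get
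$$\sup_I|P_{I,H}-\beta|\le\Lambda\big(L|I|^s+\Delta_N+w(H)\xi_{I,H}\big).\tag{15}$$

• **Summation.** Let $(j,H)$ be admissible, and let $I(t)$ be the interval used to define $\widehat\beta_{j,H}(t)$. Put $E_l=\{t:I(t)\in\mathcal D_{j-l}\}$. By (9), $|E_l|\le D2^{-ql}$.

If $l\ge1$ and $E_l$ is nonempty, then $2^{-(j-l+1)}\le p_{j-l+1}(H)\le2^{-ql}$, so $j-l\ge j/2$. Thus (14) applies at every level that is used. As $q=2k+2$ and $s\le k$,
$$\int_{t_0}^T|I(t)|^{2s}dt\le Dd_j^{2s}\sum_{l\ge0}2^{(2s-q)l}\le\frac43Dd_j^{2s}.$$
By the Cauchy-Schwarz inequality and (14),
$$\int_{t_0}^T\xi_{I(t),H}^2\,dt\le\sum_{l\ge0}(D2^{-ql})^{1/2}(4kD)^{1/2}\le4kD.$$
Take the $\mathbb L^2$-norm in (15) to conclude. □

### 7.8. Proof of Theorem 2.

(i) Work on $\Omega_N$ and on the event of Proposition 4. Fix an admissible pair $(j,H)$, and put $\mathcal B=Ld_j^s+\Delta_N$. Since $d_j\le DN^{-1/q}$ and $\Delta_N\le CN^{-1/4}$, we have $\mathcal B\le w(1)$ for large $N$. Let $H_0\le H$ be the largest power of two with $\mathcal B\le w(H_0)$. Then
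$$w(H_0)\le\max\{w(H),\sqrt2\,\mathcal B\}.$$

For every $H'\in\{1,2,4,\dots,H_0\}$, the pair $(j,H')$ is admissible, so $j(H')\ge j$. Proposition 4 gives $\|\widehat\beta_{H'}-\beta\|\le2\kappa w(H')$. Hence $H_0$ satisfies the condition defining $\widehat H$, and $\widehat H\ge H_0$. Therefore
$$\|\widehat\beta_{\widehat H}-\beta\|\le\|\widehat\beta_{\widehat H}-\widehat\beta_{H_0}\|+\|\widehat\beta_{H_0}-\beta\|\le6\kappa w(H_0).$$
Truncation to $[0,N]$ does not increase the error once $N\ge\sup\beta$.

(ii) Choose a power of two $H_N\in[\varepsilon_N^{-2},2\varepsilon_N^{-2})$ and an integer $j_N$ with $h_N\le2^{-j_N}<2h_N$. For large $N$, we have $H_N\le2^N$ and $j_N\le N$. Let $n_N$ be the largest integer with $2^{j_N-n_N}\ge N^{1/q}$. In every case of (3), $h_N\le N^{-1/(2k+1)}$, so $2^{n_N}\ge N^c$.

The blocks of $\mathcal D_{j_N-n}$ have length at least $c2^nh_N$. Proposition 2 gives
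$$\mathbb E\big[p_{j_N-n}(H_N)\mathbf 1_{\Omega_N}\big]\le C_r2^{-rn},\qquad0\le n\le j_N.$$
Let $n^*$ be the smallest $n\in\{0,\dots,n_N\}$ such that $(j_N-n,H_N)$ is admissible, with $n^*=\infty$ if there is none. For $n\le n_N$ and $r>q$, Markov's inequality applied to (9) yields
$$\mathbb P(\Omega_N\cap\{n^*>n\})\le\sum_{l\ge0}2^{q(l+1)}C_r2^{-r(n+l)}\le C_r2^{-rn}.$$
Thus $\{n^*=\infty\}$ is negligible, and $\mathbb E[2^{2sn^*}\mathbf 1_{\Omega_N\cap\{n^*<\infty\}}]\le C$.

By (i), outside a negligible event containing $\Omega_N^c\cup\{n^*=\infty\}$,
$$\|\widetilde\beta-\beta\|^2\le C\big(2^{2sn^*}\varepsilon_N^2+\Delta_N^2\big).\tag{16}$$
On that negligible event the loss is at most $DN^2$. Since $\Delta_N=0$ in model (1), taking expectations proves (ii). □

### 7.9. Proof of Theorem 3.

Take $k\ge s$, and set $\bar h_N=\bar\varepsilon_N^{1/s}$.

• **Upper bounds.** Proposition 2 holds in model (2) with $\bar\varepsilon_N,\bar h_N$ in place of $\varepsilon_N,h_N$. For $\theta\ne1$, its proof is unchanged.

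For $\theta=1$, we have $\beta X^\circ\le1$, so we may take the index $\vartheta=1$. Then $a=b=\epsilon$. Note that $N\bar h_N\bar\varepsilon_N=1$. If $|B|=\lambda\bar h_N$ with $1\le\lambda\le1/\bar\varepsilon_N$, then $N|B|\le\bar\varepsilon_N^{-2}$ and $\epsilon\ge c\bar\varepsilon_N$. Hence $N\pi\ge c\lambda$ and $\mathbb P(F)\le e^{1-c\lambda}$. Larger $\lambda$ are handled by passing to a subinterval, as before.

The proof of Theorem 2(ii) now gives (16) with $\bar\varepsilon_N$. On $\Omega_N$ we have $\Delta_N\le CU_N/\sqrt N$. By Proposition 1, the risk of $\widetilde\beta$ on $\Theta$ is at most $C(\bar\varepsilon_N^2+1/N)$.

On $\Theta_0$, the function $X^\circ\equiv\mu_0$ is known. Replace $XQ$ by $\mu_0Q$ throughout (8), and $\min X$ by $\mu_0$ in $w(H)$. By (5), the bound (15) then holds with $\Delta_N=0$. The same proof bounds the risk by $C\bar\varepsilon_N^2$.

• **Lower bound on $\Theta_0$.** For $\theta\ne1$, Section 7.6 applies unchanged. For $\theta=1$, use it with $\varepsilon=\epsilon=\bar\varepsilon_N$, $\mathcal O_N=\Omega_N$ and $\vartheta_0=\vartheta_1=1-\bar\varepsilon_N$. Then $a\le2\bar\varepsilon_N$ and $b\le\bar\varepsilon_N$, so $Nah\le2D\delta$. The last display of Section 7.6 again gives $N\pi\le C\delta+o(1)$.

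• **Lower bound on $\Theta$.** As $\Theta_0\subset\Theta$, it remains to obtain the bound $c/N$. Let $z=\delta/\sqrt N$, and compare
$$(\alpha,\beta)=\Big(0,\frac\theta{\mu_0}\Big)\qquad\text{with}\qquad(\alpha',\beta')=\Big(z,\frac\theta{\mu_0}e^{-zt}\Big).$$
Both pairs lie in $\Theta$ for large $N$, and for both the product of $\beta$ with the mean function equals $\theta$. By (4), the drifts differ only by $(\gamma'-\gamma)X_i$, where $|\gamma'-\gamma|\le Cz$. Thus $\mathbb E\mathcal I_T\le CNz^2\le1/2$ for small $\delta$, and Lemma 3 applies with $p=1/2$. Since $\|\beta-\beta'\|^2\ge cz^2$, every estimator has risk at least $c/N$ at one of the two pairs. □
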